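# An Unknown Gaussian Intercept Blocks Continuous-Time Learning under Every Prior on Uniformly Smooth, Strongly Concave Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision maker chooses a scalar action $x$ in continuous time and observes its payoff $\alpha+g(x)$ in Brownian noise. The intercept $\alpha$ is Gaussian, with any positive variance, and independent of the shape $g$. The prior on $g$ is arbitrary on a class of uniformly smooth, strongly concave functions whose maximizers satisfy the first-order condition. Suppose that the decision maker is myopic, or optimizes at a positive discount rate, or merely never expects a lower discounted payoff than it would get by freezing its action. We show that it almost surely acquires only a finite amount of information about the shape. Its limiting posterior has the same null sets as its prior, so no hypothesis about the shape that is in doubt at the outset is ever settled. This holds for priors with two points of support and for nonparametric priors alike. If the optimal action has an atomless prior distribution, the long-run action is suboptimal with probability one.

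## 1 Introduction

Climbing a single smooth hill ought to be the easiest of learning problems. Consider a firm whose expected profit from the action $x$ is

$$\alpha+g(x).$$

The shape $g$ is smooth and concave, so there is no local maximum to get caught in. The intercept $\alpha$ has no bearing on which action is best. The firm knows neither, but it has a correct model, sees its noisy profit forever, and may experiment as it likes. Which facts about $g$ does it eventually find out?

We show that it finds out none. Time is continuous, the action is a scalar, and the intercept is Gaussian and independent of the shape. The prior on the shape is any probability measure on a class of uniformly smooth, strongly concave functions. Of behavior we ask only that, at some discount rate, continuing is never worse in expectation than keeping one action forever. Myopic and optimal rules both pass this test. We prove that the actions then settle so quickly that

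$$\int^\infty(x_t-x_\infty)^2\,dt<\infty\qquad\text{with probability one}.$$

As a result, every set of shapes with prior probability strictly between zero and one keeps a limiting posterior probability strictly between zero and one. An outside statistician cannot do better, since almost all shapes generate mutually absolutely continuous laws for the infinite record of data.

The closest work is that of Kaji, Kandori, and Yamamoto (2026a,b). They prove that learning fails with probability one at regular parameters, for smooth rules and for optimal rules, in a two-parameter linear regression with a Gaussian prior. Their posterior is described by five numbers, and they list linearity and conjugacy among the limits of their analysis. We dispense with both. Our prior on the shape needs no density, no finite dimension and no nondegeneracy, and the posterior may remain far from Gaussian. The conclusion is correspondingly different: it concerns every hypothesis about the shape, including a choice between just two candidates. Our theorems do not contain theirs, which are in discrete time and allow unbounded slopes and payoffs that differ from the observed outcome.

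Earlier results on incomplete learning mostly give failure with positive probability. This is so for bandits (Rothschild, 1974; Brezzi and Lai, 2000), for pricing with a confounding action (McLennan, 1984), for certainty-equivalent least squares (Lai and Robbins, 1982; den Boer and Zwart, 2014), and for greedy algorithms with general reward structures (Slivkins, Xu, and Zuo, 2025). Easley and Kiefer (1988) and Kiefer and Nyarko (1989) describe the possible limiting beliefs. On the positive side, Aghion, Bolton, Harris, and Jullien (1991) show that a smooth quasi-concave payoff is eventually maximized when it is observed without noise. In our class, noise and an uncertain intercept reverse that conclusion with probability one whenever the optimum is atomless. We hold the discount rate fixed; Fudenberg and He (2026) give positive results as discounting vanishes.

Two ideas in the proof come from Kaji, Kandori, and Yamamoto (2026a): the gap between the current and the average action evolves multiplicatively, and shifting the gap cancels its leading additive noise. Weighing the cost of an experiment against its informational value is central to their second paper. The difficulty here is that the shift depends on the whole posterior, whose moments need not be comparable with one another. We control it through quadratic variations, with constants that do not depend on the prior.

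Section 2 describes the model. Section 3 states the results and explains the argument, and Section 4 concludes. The Appendix contains the proofs.

## 2 Model

Fix $L\ge2$. Let $\mathcal G$ be the set of $C^3$ functions $g$ on $[0,1]$ with

$$\max_{0\le j\le3}\|g^{(j)}\|_\infty\le L,\qquad g''\le-1/L,\qquad g'(0)\ge0\ge g'(1).$$

Each such *shape* has a unique maximizer $x^*=x^*(g)$, and $g'(x^*)=0$. We maintain the following assumption.

**Assumption 1.** The shape is drawn from an arbitrary Borel probability measure $\mu$ on $\mathcal G$. The intercept $\alpha$ is independent of it and has law $N(0,1/t_0)$, where $0<t_0<\infty$.

It is convenient to start the calendar at $t_0$. At each date $t\ge t_0$ the decision maker chooses $x_t\in[0,1]$. It observes its cumulative payoff

$$dY_t=\bigl(\alpha+g(x_t)\bigr)\,dt+dB_t,\qquad Y_{t_0}=0,$$

where $B$ is a Brownian motion independent of $(\alpha,g)$. A known cost of the action can be included in $g$.

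A *decision rule* specifies $x_t$ as a progressively measurable function of the path of $Y$. By Girsanov's theorem it determines the joint law $\mathbb P$ of $(\alpha,g,Y)$. We write $\mathbb P_g$ for the law of the entire path of $Y$ given $g$, $(\mathcal F_t)$ for the augmented filtration of $Y$, and $\mathbb E_T$ for expectation given $\mathcal F_T$.

### 2.1 Posterior beliefs

Let $\mu_t$ be the posterior on shapes, for $t\le\infty$. We write $\mu_t[\cdot]$, $\operatorname{Var}_t$, $\operatorname{sd}_t$ and $\operatorname{Cov}_t$ for posterior moments. For a bounded function $q$ on $[0,1]$, put

$$\bar q_t=\frac1t\int_{t_0}^tq(x_s)\,ds,\qquad G_t(q)=q(x_t)-\bar q_t .$$

Given $g$ and $\mathcal F_t$, the intercept has law $N(Y_t/t-\bar g_t,1/t)$. Hence

$$dY^\circ_t:=dY_t-\frac{Y_t}t\,dt=G_t(g)\,dt+dW^g_t,\tag{1}$$

where $W^g$ is a Brownian motion for $\mathcal F_t\vee\sigma(g)$. So the data reveal the shape only through the difference between the current payoff and the average past payoff. The accumulated signal is

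$$\|q\|_t^2:=\int_{t_0}^tG_s(q)^2\,ds=\min_a\Bigl\{t_0a^2+\int_{t_0}^t\bigl(q(x_s)-a\bigr)^2ds\Bigr\}.\tag{2}$$

To verify (2), note that the minimum is at $a=\bar q_t$ and differentiate in $t$. For $q(x)=x$ we obtain the average action $\bar x_t$ and the *action variation*

$$V_t=1+\int_{t_0}^t(x_s-\bar x_s)^2\,ds .$$

### 2.2 Decision rules

The *myopic action* $\hat x_t$ maximizes $\mu_t[g(\cdot)]$, so $\mu_t[g'(\hat x_t)]=0$. We call $e_t=x_t-\hat x_t$ the *experiment*.

**Definition 2 (Individual rationality).** A rule is *individually rational* if there is $\rho>0$ such that, at every finite stopping time $T$,

$$\mathbb E_T\int_T^\infty\mathrm e^{-\rho(t-T)}\bigl(g(x_t)-g(\hat x_T)\bigr)\,dt\ge0 .\tag{3}$$

The outside option in (3) is to freeze the action at the current best guess. The rule need not be Markov or continuous. A rule is *optimal at rate $\rho$* if it maximizes $\mathbb E\int_{t_0}^\infty\mathrm e^{-\rho t}g(x_t)\,dt$.

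**Lemma 3.** *Fix $\rho>0$. The myopic rule $x_t=\hat x_t$ and every rule that is optimal at rate $\rho$ satisfy (3). For every rule, there is a rule satisfying (3) whose discounted payoff is at least as high.*

We do not claim that the optimal value is attained. The last statement shows that imposing (3) does not lower it.

### 2.3 Examples

**Example 1 (Advertising).** Let $g(x)=\beta x-x^2/2$, where the return $\beta$ has any distribution on $[0,1]$. For instance, the firm may know that $\beta$ is either $1/4$ or $3/4$. Then any two distinct actions identify $\beta$.

**Example 2 (Unknown response curve).** Let $g(x)=\beta x-x^2/2+\sum_{j\ge1}\vartheta_j\,j^{-5}\cos(\pi jx)$, with $\beta\in[0,1]$ and $|\vartheta_j|\le1/30$. The coefficients may have any joint law.

## 3 Main Results

### 3.1 Finite information under every prior

The first theorem says that the action variation is finite. The proof is completed in Appendix D.

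**Theorem 4 (Finite variation).** *Under Assumption 1 and any individually rational rule, almost surely $\hat x_t$ converges to a limit $x_\infty$, $V_\infty<\infty$, and*

$$\int_{t_0}^\infty(x_t-x_\infty)^2\,dt<\infty .$$

To see the idea, take the myopic rule in Example 1. Let $w_t$ be the posterior variance of $\beta$ and $W$ the innovation process. Then $d\hat x_t=w_t(\hat x_t-\bar x_t)\,dW_t$, so $N_t=t(\hat x_t-\bar x_t)$ satisfies

$$dN_t=w_tN_t\,dW_t .$$

Whatever the prior, $N$ is a martingale that never changes sign. It is therefore bounded on almost every path, and $V_\infty=1+\int N_t^2t^{-2}dt$ is finite.

For a general shape, the average past payoff differs from the payoff of the average action by an unknown amount. This amount is correlated with the slope, and the equation becomes approximately

$$dN_t=(c_t+w_tN_t/\kappa_t)\,dW_t,$$

where $c_t$ is a posterior covariance and $\kappa_t$ is the expected curvature. The noise now vanishes at the moving point $-\kappa_tc_t/w_t$. Its movements let $N$ cross it, and each crossing can raise the expected size of the gap. Lemma B.1 bounds the total effect of these crossings. Lemma A.1 shows that experiments add little to it, because (3) makes them smallest exactly where the crossings occur.

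We use this bound twice. The dividing line is the rate $t^{-1/4}$, familiar from rules that learn by deliberate experimentation (Keskin and Zeevi, 2014). First, suppose that $\int(x_t-x_\infty)^4dt=\infty$. Then the decision maker learns the curvature at $x_\infty$, and the problem becomes nearly linear. The bound forces $\hat x_t$ to converge at rate $t^{-1/3}$, which contradicts the supposition. So the fourth powers are integrable. This in turn produces arbitrarily late dates at which $V_t$ is far below $\sqrt t$. From each such date, the bound keeps $V$ finite with probability at least one half, and a zero–one law completes the proof.

### 3.2 Limiting beliefs and actions

We next describe what the decision maker knows in the end.

**Theorem 5 (No hypothesis is settled).** *Under Assumption 1 and any individually rational rule, the following hold.*

1. *There is a set of shapes of $\mu$-probability one on which the laws $\mathbb P_g$ are mutually absolutely continuous.*
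2. *Almost surely, $\mu_\infty$ and $\mu$ have the same null sets.*
3. *Almost surely, $x_\infty$ maximizes $\mu_\infty[g(\cdot)]$ and $Y_t/t\to\alpha+g(x_\infty)$. If $x^*$ has an atomless law under $\mu$, then $\mathbb P(x_\infty=x^*)=0$. If $x^*$ is not $\mu$-almost surely constant, then $\mathbb P(x_\infty=x^*)<1$.*

The limit is thus self-confirming. The decision maker knows the payoff of the action it takes, and that action is optimal under its beliefs. Yet the firm in Example 1 never finds out whether its return is $1/4$ or $3/4$. In Heidhues, Kőszegi, and Strack (2018), a dogmatic belief about ability distorts learning about a fundamental. Here correctly specified uncertainty about an additive level is enough to leave that learning unfinished.

Together with Lemma 3, the theorem shows that any rule that settles an open hypothesis about the shape with positive probability is suboptimal at every discount rate. At some stopping time, with positive probability, it is even worse than never moving again.

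**Remark 6 (The uncertain intercept cannot be dropped).** Let $g(x)=\beta(1+x)-x^2/2$, with $\beta$ uniform on $[0,1]$. If $\alpha=0$ is known, then $(Y_t+\int x_s^2/2\,ds)/\int(1+x_s)\,ds\to\beta$ under every rule, so the myopic action converges to $x^*=\beta$. If $\alpha$ is Gaussian with any positive variance, this convergence has probability zero.

## 4 Conclusion

In the model studied here, failure of learning is not a property of a particular prior on the shape. An unknown intercept makes changes of action the only source of information about the shape, and an individually rational decision maker supplies a finite amount of such change.

The proof uses continuous time, a scalar action, direct observation of the payoff, uniform smoothness and concavity, and a Gaussian intercept. We do not know whether the result extends to several action variables under arbitrary priors.

## Appendix A. Posterior foundations

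Constants $C$ depend only on $L$, $\rho$ and $t_0$. After conditioning on $\mathcal F_T$, we treat $\mathcal F_T$-measurable quantities as constants. Time subscripts are often omitted, and $G$ stands for $G_t(g)$.

The innovation $dW=dY^\circ-\mu_t[G]\,dt$ is an $(\mathcal F_t)$-Brownian motion. For an Itô process write $dZ=(\operatorname{dr}Z)\,dt+(\operatorname{vol}Z)\,dW$. Let $\varphi_t(g)$ and $\psi_t(g)$ be adapted, locally bounded and locally Lipschitz in $t$, uniformly in $g$. A tilde denotes centering under $\mu_t$. The filtering equation (Liptser and Shiryaev, 2001, Theorem 8.1) and the product rule give

$$
\begin{aligned}
&\operatorname{dr}\mu_t[\varphi]=\mu_t[\dot\varphi],\qquad \operatorname{vol}\mu_t[\varphi]=\operatorname{Cov}(\varphi,G),\qquad \operatorname{vol}\operatorname{Cov}(\varphi,\psi)=\mu_t[\tilde\varphi\tilde\psi\tilde G],\\
&\operatorname{dr}\operatorname{Cov}(\varphi,\psi)=\operatorname{Cov}(\dot\varphi,\psi)+\operatorname{Cov}(\varphi,\dot\psi)-\operatorname{Cov}(\varphi,G)\operatorname{Cov}(\psi,G).
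\end{aligned}\tag{A1}
$$

*Proof of Lemma 3.* We first note that the myopic rule exists. Regard $\bar g_t$, $\int G\,dY^\circ$ and $\int G^2dt$ as linear and quadratic forms on the Sobolev space $H^3$, in which $\mathcal G$ is bounded. The myopic action is Lipschitz in these forms, so they solve a Hilbert-space equation driven by $Y^\circ$ with Lipschitz coefficients on the relevant set.

The myopic rule satisfies (3) because $\mu_t[g(\hat x_t)]\ge\mu_t[g(\hat x_T)]$. If a rule violates (3) on an event of positive probability, freezing on that event improves it. So optimal rules satisfy (3).

For the last statement, put $\Pi_t=\mu_t[g(\hat x_t)]$ and

$$Z_t=\int_{t_0}^t\mathrm e^{-\rho s}\mu_s[g(x_s)]\,ds+\mathrm e^{-\rho t}\Pi_t/\rho .$$

This process is bounded and continuous on $[t_0,\infty]$. Its Snell envelope is a martingale until the first time $\tau$ at which it meets $Z$ (Karatzas and Shreve, 1998, Appendix D). Follow the given rule until $\tau$ and act myopically afterward. The payoff is at least $\mathbb EZ_\tau\ge\mathbb EZ_\infty$. Condition (3) holds before $\tau$ because $\mathbb E_TZ_\tau\ge Z_T$, and after $\tau$ by myopia. ∎

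From now on the rule satisfies (3). Put

$$\hat G_t=g(\hat x_t)-\bar g_t,\qquad \phi_t=\operatorname{Cov}_t\bigl(g'(\hat x_t),\hat G_t\bigr),\qquad v_t=\operatorname{Var}_t\hat G_t,\qquad U_t=|\phi_t|+v_t .$$

Given a small $\delta>0$, call the date $t$ *calm* if $t\ge\delta^{-2}$, $\operatorname{sd}_tg'(\hat x_t)\le\delta$ and $\sup_{g\in\mathcal G}|\hat G_t|\le\delta$.

**Lemma A.1 (Size of experiments).** *Let $T$ be a finite stopping time.*

(a) *$\mathbb E_T\int_T^\infty e_t^2\,dt\le C\operatorname{Var}_Tg'(\hat x_T)$.*

(b) *If $\delta$ is small enough and $T$ is calm, then $\mathbb E_T\int_T^{T+1}e_t^2\,dt\le CU_T^2$. If all dates from $T$ to a stopping time $\tau$ are calm, then*

$$\mathbb E_T\int_T^\tau|e_t|^j\,dt\le CU_T^j+C\,\mathbb E_T\int_T^\tau U_t^j\,dt\qquad(j=1,2).\tag{A2}$$

*Proof.* In this proof write $\|Z\|^2=\mathbb E_T\int_T^\infty\mathrm e^{-\rho(t-T)}Z_t^2\,dt$. For a process with bounded coefficients, Itô's formula for $\mathrm e^{-\rho t}Z^2$ gives

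$$\|Z\|\le C\bigl(|Z_T|+\|\operatorname{dr}Z\|+\|\operatorname{vol}Z\|\bigr),\tag{A3}$$

and the drift term can be omitted if $Z\operatorname{dr}Z\le0$.

Put $X^0=g'(\hat x_T)$, $M_t=\mu_t[X^0]$, $z_t=x_t-\hat x_T$ and $y_t=|z_t|+t^{-1}\int_T^t|z_s|\,ds\le2$. Strong concavity gives

$$\mu_t[g(x_t)-g(\hat x_T)]\le M_tz_t-z_t^2/(2L),$$

so (3) implies $\|z\|\le2L\|M\|$. Also $|M_t|/L\le|\hat x_t-\hat x_T|\le L|M_t|$. Hence

$$\|e\|+\|y\|\le C\|M\| .\tag{A4}$$

*Part (a).* Strong concavity gives $\mathbb E_TM_t^2\le C\,\mathbb E_T(\Pi_t-\Pi_T)$. Therefore

$$\mathbb E_T\int_T^{T+1}e^2\,dt\le C\int_0^\infty\mathrm e^{-\rho s}\,\mathbb E_T(\Pi_{T+s}-\Pi_T)\,ds.$$

Apply this at $T,T+1,\dots$ and sum. Since $\Pi$ is a submartingale, the increments of length $s$ add up in expectation to at most $(s+1)\,\mathbb E_T(\Pi_\infty-\Pi_T)$. Finally,

$$\mathbb E_T(\Pi_\infty-\Pi_T)\le\mu_T[\max g-g(\hat x_T)]\le(L/2)\operatorname{Var}_TX^0 .$$

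*Part (b).* Put $c^0_t=\operatorname{Cov}_t(X^0,\hat G_T)$, $v^0_t=\operatorname{Var}_t\hat G_T\le\delta^2$ and $q_t=\mu_t[(X^0)^2]$. Since $|G_t-(T/t)\hat G_T|\le Ly_t$, (A1) gives

$$
\begin{gathered}
|\operatorname{vol}M|\le|c^0|+L\sqrt q\,y,\qquad |\operatorname{dr}c^0|+|\operatorname{vol}c^0|\le C(v^0+\delta y),\\
\operatorname{dr}v^0\le0,\qquad|\operatorname{vol}v^0|\le C\delta(v^0+y),\qquad|\operatorname{vol}q|\le C\bigl(\sqrt{v^0}+qy\bigr).
\end{gathered}
$$

For small $\delta$, (A3) yields $\|v^0\|+\|c^0\|\le C(U_T+\delta\|y\|)$.

Fix $\eta\in[\delta^2,1]$, and let $S$ be the first time the martingale $q$ reaches $2\eta$. The martingale $Z_t=(q_{t\wedge S}-q_T)/\eta$ satisfies $|Z|\le2$, and $Z\ge1$ after $S$. Splitting the integral at $S$ gives

$$\|\sqrt q\,y\|^2\le8\eta\bigl(\|y\|^2+\|Z^2\|^2\bigr).$$

Itô's formula for $Z^4$ gives

$$\rho\|Z^2\|^2=6\|Z\operatorname{vol}Z\|^2\le C\eta^{-2}\|Z^2\|\,\|v^0\|+C\|y\|^2,$$

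so $\|Z^2\|\le C(\eta^{-2}\|v^0\|+\|y\|)$. Combining these bounds with (A3), (A4) and $M_T=0$,

$$\|M\|\le C\eta^{-2}\bigl(U_T+\delta\|M\|\bigr)+C\sqrt\eta\,\|M\| .$$

Choose $\eta$ small and then $\delta$ small. This gives $\|M\|\le CU_T$, and the first claim follows from (A4). For (A2), use Cauchy–Schwarz when $j=1$, together with

$$\int_T^\tau|e_s|^jds\le\int_T^{T+1}|e_s|^jds+\int_T^\tau\!\int_t^{t+1}|e_s|^jds\,dt.\qquad∎$$

By martingale convergence and equicontinuity, the posterior means and variances of $g'(x)$ and $g''(x)$ converge, uniformly in $x$, to those under $\mu_\infty$. So $\hat x_t\to x_\infty$, where $\mu_\infty[g'(x_\infty)]=0$.

By Lemma A.1(a), $\int e^2dt<\infty$ almost surely. Hence $x_t$ spends a finite total time outside each neighborhood of $x_\infty$. It follows that $\bar x_t\to x_\infty$, that $\sup_g|\hat G_t|\to0$, and that $Y_t/t\to\alpha+g(x_\infty)$. By (2) and Fatou's lemma,

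$$V_\infty<\infty\iff\int(x_t-x_\infty)^2dt<\infty .\tag{A5}$$

Let $\Omega_4$ be the event $\{\int(x_t-x_\infty)^4dt<\infty\}$.

**Lemma A.2 (What the variation reveals).** *The following hold almost surely.*

(a) *If $V_\infty=\infty$, then $x_\infty=x^*$ and all sufficiently late dates are calm.*

(b) *Off $\Omega_4$, $V_\infty=\infty$ and $\operatorname{sd}_tg''(\hat x_t)\to0$.*

(c) *On $\Omega_4$, for all large $t$, the slope $X=g'(\bar x_t)$ satisfies*

$$\operatorname{sd}_tX\le30\sqrt{\frac{\log t}{V_t}},\qquad\mu_t\bigl[|\tilde X|^3\bigr]\le30\sqrt{\frac{\log t}{V_t}}\Bigl(\operatorname{Var}_tX+\frac1t\Bigr).\tag{A6}$$

*Proof.* Put $b_t=V_t^{-1}\int_{t_0}^t(x_s-\bar x_s)\,dY^\circ_s$ and $Z_t=\int_{t_0}^t(x_s-\bar x_s)\,dW^g_s$, so that $\langle Z\rangle_t=V_t-1$. By (2), the function $q(x)=g(x)-g'(\bar x_t)x$ has $\|q\|_t^2\le CQ_t$, where $Q_t=1+\int_{t_0}^t(x_s-\bar x_t)^4ds$. By (1) and Cauchy–Schwarz,

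$$|b_t-g'(\bar x_t)|\le C\sqrt{Q_t/V_t}+|Z_t|/V_t .\tag{A7}$$

*Part (a).* For every $\eta>0$ we have $Q_t\le\eta^2V_t+O(1)$. If $V_\infty=\infty$, the strong law for martingales and (A7) give $b_t\to g'(x_\infty)$. On this event $g'(x_\infty)$ is therefore $\mathcal F_\infty$-measurable. Its posterior variance vanishes, and it equals its posterior mean, zero.

*Part (b).* Off $\Omega_4$, (A5) gives $V_\infty=\infty$, so $x_\infty=x^*$. Consider

$$\frac{2\int_{t_0}^t(x_s-a)^2(dY_s-y\,ds)}{\int_{t_0}^t(x_s-a)^4ds},$$

a rational function of $(a,y)$ with observable coefficients. Condition on $(\alpha,g)$ and evaluate it at $a=x^*$, $y=\alpha+g(x^*)$. Off $\Omega_4$ it converges to $g''(x^*)$, since the noise vanishes by the strong law and the bias is at most $C\int|x_s-a|^5ds/\int(x_s-a)^4ds\to0$. On that event $(a,y)=(x_\infty,\lim Y_t/t)$. So $g''(x_\infty)$ is $\mathcal F_\infty$-measurable there.

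*Part (c).* For an integer $n$, let $E_n$ be the event that $|Z_t|>10\sqrt{V_t\log n}$ for some $t\le n$. The exponential martingale inequality on each dyadic range of $V$ gives $\mathbb P(E_n)\le2n^{-24}$ for large $n$. By Doob's inequality and the Borel–Cantelli lemma, $\sup_t\mathbb P(E_n\mid\mathcal F_t)\le n^{-10}$ eventually.

On $\Omega_4$, $Q_t$ is bounded, by Jensen's inequality. So for large rational $t$, (A7) gives $|X-b_t|\le12\sqrt{\log t/V_t}$ outside a set of posterior mass $t^{-10}$. Since $|X|\le L$ and $V_t\le1+t$, this implies (A6). Continuity extends (A6) to all large $t$. ∎

## Appendix B. The shifted action gap

An *anchor* from a stopping time $T$ is a process $\xi$ with $\xi_T\in[0,1]$ and $\dot\xi=(x-\xi)/t$. It stays in $[0,1]$. The average action is an example. Put

$$D=\hat x-\xi,\qquad\Delta=x-\xi=D+e,$$

and define the following functions of the shape:

$$X=g'(\xi),\qquad H=t\bigl(g(\xi)-\bar g_t\bigr),\qquad R=g(x)-g(\xi)-\Delta X .$$

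Then $\dot X=g''(\xi)\Delta/t$, $\dot H=-R$ and $G=H/t+\Delta X+R$. Let

$$w=\operatorname{Var}X,\qquad c=\operatorname{Cov}(X,H),\qquad\kappa=-\mu_t[g''(\xi)],\qquad N=t\,\mu_t[X],\qquad F=c+wN/\kappa .$$

The first-order condition at $\hat x$ gives $t|D|/L\le|N|\le Lt|D|$ and $|N/t-\kappa D|\le LD^2$.

Let $\theta$ be $|D|+\sqrt w$ plus the maximum of $\operatorname{sd}g''$ between $\xi$ and $\hat x$. Taylor's formula gives $\operatorname{sd}R\le C(\theta D^2+e^2)$. By (A1), $\operatorname{dr}N=N/t-\kappa\Delta$ and $\operatorname{vol}N=c+tw\Delta+t\operatorname{Cov}(X,R)$. Hence

$$|\operatorname{dr}N|\le L(D^2+|e|),\qquad|\operatorname{vol}N-F|\le Ct\sqrt w\,(\theta D^2+|e|).\tag{B1}$$

The same expansion with $\hat x$ in place of $x$ gives

$$\sqrt v\le\frac{\operatorname{sd}H}t+\sqrt w\,|D|+\theta D^2,\qquad|t\phi-F|\le Ct\theta\bigl(\sqrt w\,D^2+|D|\sqrt v\bigr).\tag{B2}$$

Fix $\mathcal F_T$-measurable numbers $n\ge1$ and $\ell>0$, and a stopping time $\tau\in[T,n]$. Integrals without limits are over $[T,\tau]$ with respect to $dt$, and $\mathbb E$ means $\mathbb E_T$. Put

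$$p=\frac\ell{\sqrt n},\qquad\hat w=w+n^{-1/2},\qquad u=\frac{n^{-1/2}}{\hat w}\in(0,1],\qquad k=\sqrt n\,\kappa c\,(u+u^2).$$

The *shifted gap* is $N+k$, and the *crossing zone* is the set of dates at which $|N+k|\le\ell u^2$. Since $\sqrt n\,wu=1-u$, we have $F=w(N+k)/\kappa+cu^2$. Thus

$$|F|\le Lpu+|c|u^2\qquad\text{in the zone}.\tag{B3}$$

Put $\sigma=(\operatorname{vol}w)/\hat w$ and $I=\sigma^2+|\operatorname{dr}w|/\hat w$. For $j=1,2$,

$$\operatorname{vol}u^j=-ju^j\sigma,\qquad|\operatorname{dr}u^j|\le Cu^jI.$$

We use the condition

$$\mathbb E\int\hat w^{-1/2}\operatorname{sd}\dot X\le1 .\tag{H1}$$

By (A1), $\operatorname{dr}w\le2\sqrt w\operatorname{sd}\dot X$. Hence $\operatorname{dr}\sqrt u\ge\frac38\sqrt u\,I-2\hat w^{-1/2}\operatorname{sd}\dot X$, and (H1) implies

$$\mathbb E\int\sqrt u\,I\le8 .\tag{B4}$$

**Lemma B.1 (Crossing bound).** *Suppose that all dates in $[T,\tau]$ are calm, with $\delta$ as in Lemma A.1, and that (H1) holds. Suppose that there are constants $\Gamma\ge1$ and $\eta>0$, and a process $J\ge0$ with $\mathbb E\int J\le\Gamma\ell^2$, such that*

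$$|k|\le\Gamma\ell,\qquad\mathbb E\int|\operatorname{dr}k|\le\Gamma\ell,\tag{H2}$$

$$\bigl(\operatorname{vol}(N+k)\bigr)^2\le u^2J+\eta n^2e^2\quad\text{and}\quad\eta\,(nU)^2\le\Gamma(pu)^2\qquad\text{in the zone}.\tag{H3}$$

*Then*

$$\mathbb E|N_\tau|\le|N_T|+L\,\mathbb E\int(D^2+|e|)+C\Gamma\ell .$$

*Proof.* We smooth the absolute value as in the proof of Tanaka's formula, but at the random scale $b=\ell u^2$. Let $\chi(y)=(3+6y^2-y^4)/8$ for $|y|\le1$, and $\chi(y)=|y|$ otherwise. This function is convex and $C^2$. With $\Psi=N+k$ and $\mathcal B=b\chi(\Psi/b)$, we have $|\Psi|\le\mathcal B\le|\Psi|+b$ and

$$\operatorname{dr}\mathcal B\le|\operatorname{dr}\Psi|+|\operatorname{dr}b|+\frac{3}{2b}\mathbf 1_{\rm zone}\bigl((\operatorname{vol}\Psi)^2+(\operatorname{vol}b)^2\bigr).$$

The terms in $\operatorname{dr}b$ and $\operatorname{vol}b$ are at most $C\ell u^2I$, so they contribute $C\ell$ by (B4). In view of (B1), (H2) and (H3), it remains to prove that

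$$\frac{\eta n^2}\ell\,\mathbb E\int\mathbf 1_{\rm zone}\frac{e^2}{u^2}\le C\Gamma\ell .\tag{B5}$$

For integers $i,j\ge0$, let $S_{ij}$ be the first date in $[T+i,T+i+1]\cap[T,\tau]$ that is in the zone and has $2^{-j-1}\le u\le2^{-j}$. Apply Lemma A.1(b) and (H3) at $S_{ij}$. The dates of this kind contribute at most $C\Gamma p^2(\eta n^2)^{-1}\,\mathbb P_T(S_{ij}<\infty)$ to the expected integral.

For each $i$, the number of finite $S_{ij}$ is at most two plus twice the oscillation of $\log u$ on that interval. By (A1),

$$|\operatorname{vol}\log u|\le C,\qquad|\operatorname{dr}\log u|\le C+2\hat w^{-1/2}\operatorname{sd}\dot X.$$

So the expected total number of finite $S_{ij}$ is at most $Cn$. Since $p^2n=\ell^2$, this proves (B5). ∎

## Appendix C. Integrability of fourth powers

**Proposition C.1.** $\mathbb P(\Omega_4)=1$.

We choose a large $\lambda$, put $K=\lambda^{72}$, and then choose $\delta$ small. Constants $C_*$ may also depend on $\lambda$. The symbol $o(1)$ denotes a nonrandom quantity that tends to zero with $\delta$ for fixed $\lambda$.

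Call a calm date *quiet* if also $\operatorname{sd}_tg''(\hat x_t)\le\delta$. Fix an integer date $T_0$, work on the event that it is quiet, and let $\zeta$ be the infimum of the later dates that are not quiet. At a stopping time $T\in[T_0,\zeta]$, we say that the state is

- *anchored at scale $m$* if some $\mathcal F_T$-measurable $\xi_T$ gives $|D_T|\le m$ and $\sqrt{w_T}\operatorname{sd}H_T\le m\sqrt T$;
- *narrow at scale $m$* if $\operatorname{sd}_Tg'(\hat x_T)\le m$.

Both properties persist when $m$ is increased.

**Lemma C.2 (Anchored states).** *Suppose that the state at $T$ is anchored at scale $m\in[T^{-1/2},K\delta]$. There is a stopping time $\tau\in[T,KT\wedge\zeta]$ at which the state is anchored at scale $\lambda^3\sqrt Km$, and*

$$|\hat x_t-\hat x_T|\le C_*m+\int_T^t\frac{|e_s|}s\,ds\qquad(T\le t\le\tau).\tag{C1}$$

*With conditional probability at least $1-C/\lambda$, one of the following holds: $\tau=\zeta$; the state at $\tau$ is narrow at scale $2m/\sqrt K$; or $\tau=KT$ and the state is anchored at scale $\lambda^3m/\sqrt K$.*

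*Proof.* Put $n=KT$, $r=m/\sqrt K$ and $\ell=rn$. Then $p=m\sqrt T\ge1$ and $pu=r/\hat w$. Let $y=1+\operatorname{Var}H$ and $A=\sqrt{wy}$, so that $A_T\le2p$. Let $\tau$ be the first date at which

$$t=n\wedge\zeta,\qquad\text{or}\quad\sqrt w\le r,\qquad\text{or}\quad A\ge\lambda p,\qquad\text{or}\quad t|D|\ge\lambda^3\ell .$$

Up to $\tau$ we have $|D|\le\lambda^3Kr$, $A\le\lambda p$ and $\theta=o(1)$. This gives the first assertion, and (C1) follows from $\dot\xi=(D+e)/t$.

If $\sqrt{w_\tau}\le r$, then $\operatorname{sd}g'(\hat x_\tau)\le r+\theta|D|\le2r$. If $\tau=n$, the state is anchored at scale $\lambda^3r$. So it suffices to show that the last two stopping conditions have probability at most $C/\lambda$. We may assume $\sqrt{w_T}>r$. Then $|D|\le C_*r\le C_*\sqrt w$ on $[T,\tau]$.

*Step 1: gaps and experiments.* Since $w\ge r^2$ and $n^{-1/2}\le r\le1$, we have $r\hat w\le2w$. With $\operatorname{sd}H\le\lambda p/\sqrt w$, this gives $(\operatorname{sd}H)^2/t\le C_*pu$. So (B2) yields

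$$tU\le|F|+C_*\bigl(pu+p|D|/\sqrt w+t\sqrt w\,D^2\bigr)\le C_*\bigl(p+tw|D|\bigr).\tag{C2}$$

Put $\mathcal Q=\mathbb E\int\hat w^2D^2$ and $\mathcal E=\mathbb E\int e^2$. By (A2) and (C2), $\mathcal E\le C_*(r^2+\mathcal Q)$.

In the other direction, (B1) gives

$$tw|D|\le C\bigl(|\operatorname{vol}N|+\lambda p\bigr)+o(1)\,t|e| .$$

Itô's formula for $N^2$, with $|N|\le C_*\ell$, gives

$$\mathbb E\int(\operatorname{vol}N)^2\le C_*\ell^2+C_*\ell\sqrt{n\mathcal E}\le C_*\ell^2+n\mathcal E .$$

Hence $\mathcal Q\le C_*r^2+o(1)\mathcal E$, and so $\mathcal Q+\mathcal E\le C_*r^2$.

It follows that $\mathbb E\int|\Delta|/t\le C_*r$ and $\mathbb E\int(D^2+|e|)\le o(1)\ell$. Since $\operatorname{sd}\dot X\le\theta|\Delta|/t$ and $\sqrt w\le\hat w^2\sqrt n/r$, we also obtain

$$\mathbb E\int\frac{\operatorname{sd}\dot X}{\sqrt w}\le o(1),\qquad\mathbb E\int\sqrt w\operatorname{sd}R\le o(1)\Bigl(\frac{\sqrt n}r\mathcal Q+\mathcal E\Bigr)\le o(1)\,p .\tag{C3}$$

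In particular, (H1) holds.

*Step 2: posterior covariances.* Put $\sigma_1=(\operatorname{vol}w)/w$, $\sigma_2=(\operatorname{vol}y)/y$, and

$$S=\sqrt y\operatorname{sd}\dot X+\sqrt w\operatorname{sd}R,\qquad Q=\frac A2\Bigl(\frac{\operatorname{Cov}(X,G)^2}w+\frac{\operatorname{Cov}(H,G)^2}y\Bigr)+\frac A8(\sigma_1-\sigma_2)^2 .$$

By (A1) and Itô's formula,

$$\operatorname{vol}A=\tfrac12A(\sigma_1+\sigma_2),\qquad|\operatorname{dr}A+Q|\le S,\qquad|\operatorname{dr}c|\le S+Q .$$

By (C3), $\mathbb E\int S\le p$. Thus $\mathbb EA_\tau+\mathbb E\int Q\le3p$, and $\mathbb P_T(A_\tau\ge\lambda p)\le3/\lambda$.

Say that a process $Z$ has *order $z$* if $|Z|\le z$ and $\mathbb E\int|\operatorname{dr}Z|\le z$. Itô's formula for $Z^2$ then gives $\mathbb E\int(\operatorname{vol}Z)^2\le3z^2$. Consequently a product of processes of orders $z$ and $z'$ has order $5zz'$.

The processes $A$ and $c$ have order $C\lambda p$. The process $\kappa$ has order $C$, since $|\operatorname{dr}\kappa|\le L|\Delta|/t$. By (B4), $u+u^2$ has order $C$. So $k$ has order $C\lambda\ell$, which gives (H2).

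Moreover, $A^2\sigma^2\le A^2\sigma_1^2\le2(\operatorname{vol}A)^2+4AQ$. The product rule gives $(\operatorname{vol}k)^2\le u^2J_0$, where

$$J_0=Cn\bigl((\operatorname{vol}c)^2+A^2(\operatorname{vol}\kappa)^2+A^2\sigma^2\bigr),\qquad\mathbb E\int J_0\le C\lambda^2\ell^2 .$$

*Step 3: the zone.* In the zone $|N|\le C\lambda\ell u$, so $|D|\le C_*ru$. Therefore

$$|D|/\sqrt w\le C_*u,\qquad t\sqrt w\,D^2\le C_*nwru^2\le C_*pu.$$

By (B3), $|F|\le C\lambda pu$. Now (B1) and (C2) give

$$|\operatorname{vol}N|\le C\lambda pu+o(1)\,n|e|,\qquad nU\le C_*pu .$$

So (H3) holds with $J=2J_0+C\lambda^2p^2$, $\eta=o(1)$ and $\Gamma=C\lambda^2$. Since $|N_T|\le L\ell$, Lemma B.1 gives $\mathbb E|N_\tau|\le C\lambda^2\ell$. Hence $\mathbb P_T(\tau|D_\tau|\ge\lambda^3\ell)\le C/\lambda$. ∎

**Lemma C.3 (Narrow states).** *Suppose that the state at $T$ is narrow at scale $m\in(0,\delta]$. There is a stopping time $\tau\in[T,2T\wedge\zeta]$ at which the state is narrow at scale $\lambda^3m$, and (C1) holds. With conditional probability at least $1-C/\lambda$, either $\tau=\zeta$, or $\tau=2T$ and the state is narrow at scale $m/\sqrt K$ or anchored at scale $\lambda^3m$.*

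*Proof.* Stop at $2T\wedge\zeta$, or earlier if the martingale $\mu_t[g'(\hat x_T)^2]$ reaches $\lambda^2m^2$. Until then, $|\hat x_t-\hat x_T|\le L\lambda m$ and $\operatorname{sd}_tg'(\hat x_t)\le C\lambda m$. This gives the assertions that hold surely.

Put $z=x-\hat x_T$. Here $\operatorname{sd}_\tau$ denotes the conditional standard deviation of any random variable given $\mathcal F_\tau$. Apply Doob's and Markov's inequalities, Lemma A.1(a), and the Itô isometry. With probability at least $1-C/\lambda$, there is no early stop and

$$\int e^2\le\lambda m^2,\qquad\operatorname{sd}_\tau(B_\tau-B_T)\le\lambda\sqrt T,\qquad\operatorname{sd}_\tau\Bigl(\int_T^\tau z\,dB\Bigr)\le\lambda^2m\sqrt T .$$

Suppose that this happens and that $\tau=2T$. Let $\xi$ be the mean action on $[T,2T]$. Then $|\xi-\hat x_s|\le C\lambda m$ throughout that interval. Put $S=\int(x_s-\xi)^2$ and $R_s=g(x_s)-g(\xi)-g'(\xi)(x_s-\xi)$. Since $\tau$ is quiet, treating the cases $|e_s|\le\lambda m$ and $|e_s|>\lambda m$ separately gives

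$$\operatorname{sd}_\tau R_s\le o(1)(x_s-\xi)^2+Ce_s^2,\qquad|x_s-\xi|\operatorname{sd}_\tau R_s\le o(1)\,m(x_s-\xi)^2+Ce_s^2 .$$

The left sides of the following identities are observable:

$$
\begin{aligned}
Y_\tau-Y_T&=T\bigl(\alpha+g(\xi)\bigr)+\int R_s+(B_\tau-B_T),\\
\int_T^\tau x\,dY-\xi(Y_\tau-Y_T)&=Sg'(\xi)+\int(x_s-\xi)R_s+\int_T^\tau z\,dB-(\xi-\hat x_T)(B_\tau-B_T).
\end{aligned}
$$

Take $\xi$ as the anchor at $\tau$. The mean of $\alpha+g(\xi)$ given $g$ and $\mathcal F_\tau$ is $(Y_\tau+H_\tau)/\tau$, so $\operatorname{sd}H_\tau\le\tau\operatorname{sd}_\tau(\alpha+g(\xi))$. The identities now give

$$\operatorname{sd}H_\tau\le C\lambda\sqrt T+o(1)S,\qquad S\sqrt{w_\tau}\le o(1)\,mS+C\lambda^2m\sqrt T .$$

If $S>\lambda^2K\sqrt T$, then $\operatorname{sd}g'(\hat x_\tau)\le(o(1)+C/K)m\le m/\sqrt K$. Otherwise $\operatorname{sd}H_\tau\le C\lambda\sqrt T$. Since $|D_\tau|+\sqrt{w_\tau}\le C\lambda m$, the state is then anchored at scale $\lambda^3m$. ∎

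*Proof of Proposition C.1.* We run a sequence of rounds. The first starts at $T_0$, where the state is narrow at scale $m_0=\delta$.

A round that starts anchored applies Lemma C.2. A round that starts narrow applies Lemma C.3, followed by Lemma C.2 if the anchored outcome occurs. The round *fails* if the high-probability conclusion of a lemma it applies does not hold. This has conditional probability at most $C/\lambda$. If $\zeta$ is reached we stop, and count no further failures.

Round $j$ ends at a date $T_{j+1}\le2KT_j$. The final scale is at most $\lambda^6\sqrt Km_j$, and at most $\lambda^6m_j/\sqrt K$ if the round neither fails nor reaches $\zeta$. If this scale is below $T_{j+1}^{-1/2}$, raise it to that value. If it exceeds $\delta$, regard the state as narrow at scale $\delta$, which is valid at a quiet date. This defines $m_{j+1}$.

Work on $\{\zeta=\infty\}$ and put $Z_j=m_jT_j^{1/3}$. Since $\lambda^6=K^{1/12}$,

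$$Z_{j+1}\le\max\bigl\{a_jZ_j,\ T_{j+1}^{-1/6}\bigr\},$$

where $a_j=K$ if round $j$ fails and $a_j=1/2$ otherwise.

Let $f_j$ be the number of failures among the first $j$ rounds. Two consecutive successful rounds at least double the date, so $T_j\ge2^{\lfloor j/2\rfloor-f_j}$. Iterating the last display gives

$$Z_j\le(2+Z_0)\,2^{-j/12}(4K)^{f_j}.$$

The strong law for bounded martingale differences gives $\limsup f_j/j\le C/\lambda$. Choose $\lambda$ so large that $(C/\lambda)\log_2(4K)<1/24$. Then $T_j\to\infty$ and $\sum_jZ_j<\infty$.

For $t\in[T_j,T_{j+1}]$, (C1) and Cauchy–Schwarz give

$$|\hat x_t-x_\infty|\le C_*T_j^{-1/3}\sum_{i\ge j}Z_i+2T_j^{-1/2}\Bigl(\int_{T_j}^\infty e_s^2\,ds\Bigr)^{1/2}=O(t^{-1/3}).$$

Since also $\int_{t_0}^\infty e^4dt<\infty$, the event $\{\zeta=\infty\}$ lies in $\Omega_4$ up to a null set. By Lemma A.2, almost every path outside $\Omega_4$ has $\zeta=\infty$ for some integer $T_0$. So $\mathbb P(\Omega_4)=1$. ∎

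## Appendix D. Proofs of the main results

From now on the anchor is $\xi=\bar x$, and we choose $\delta$ and $\lambda$ afresh. Call a date *regular* if it is calm and (A6) holds.

**Lemma D.1 (Trapping).** *There are $\delta,\varepsilon>0$ with the following property. Let $T$ be a stopping time that is regular and satisfies*

$$V_T^2\log T\le\varepsilon T,\qquad TD_T^2\le V_T .\tag{D1}$$

*Then the conditional probability that all later dates are regular and $V_\infty=\infty$ is at most $1/2$.*

*Proof.* Put $\nu=\sqrt{V_TT}$, so that $|N_T|\le L\nu$. Let $\tau_*$ be the infimum of the dates $t\ge T$ at which regularity fails, or $\int_T^te^2ds\ge1$, or $|N_t|\ge\lambda\nu(t/T)^{1/3}$. Up to $\tau_*$, integrating the resulting bound on $D^2$ gives

$$V_t+tD_t^2\le h:=C\lambda^2V_T .$$

So it suffices to show that the last two stopping conditions have total probability at most $1/2$. The condition on $\int e^2$ has probability at most $C\delta^2$, by Lemma A.1(a).

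For $j\ge1$ put $n=2^jT$, $M=\sqrt{\log n/V_T}$ and

$$\ell=\ell_j=hn^{1/4}+Mh^2 .$$

If $\varepsilon$ is small relative to $\lambda$, then (D1) gives

$$4L^2h\le\sqrt n,\qquad\ell_j\le\nu2^{j/4}\le n^{3/4}.$$

On $\{\tau_*>n/2\}$, we verify the hypotheses of Lemma B.1 on $[n/2,n\wedge\tau_*]$, with $\Gamma$ and $\eta$ of the form $C$. On this interval,

$$|H|\le Ch,\qquad\int\Delta^2\le h,\qquad\int|\Delta|\le\sqrt{hn},\qquad\sqrt w\le CM,\qquad\mu_t\bigl[|\tilde X|^3\bigr]\le CM\hat w .$$

*Hypothesis (H1).* The integral is at most $2Ln^{-3/4}\sqrt{hn}\le1$.

*Hypothesis (H2).* Put $\gamma=h/n+e^2$, so that $\int\gamma^2\le C$ and $|\tilde G-\Delta\tilde X|\le C\gamma$. Writing $s=\operatorname{sd}G$, we have $s^2\le C(w\Delta^2+\gamma^2)$. By (A1),

$$
\begin{gathered}
|c|\le Ch\sqrt w,\qquad|\operatorname{vol}c|\le Ch\sqrt w\,s,\qquad|\operatorname{vol}\kappa|\le Cs,\qquad|\operatorname{dr}\kappa|\le C|\Delta|/n,\\
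|\operatorname{dr}c|\le C\bigl(h\sqrt w\,s^2+\sqrt w\,\Delta^2+h|\Delta|/n\bigr).
\end{gathered}
$$

Put $k_0=h/\sqrt{\hat w}=hn^{1/4}\sqrt u$. Then $|k|\le Ck_0\le C\ell$, and the product rule gives

$$|\operatorname{vol}k|\le C\bigl(k_0s+|k\sigma|\bigr),\qquad|\operatorname{dr}k|\le C\bigl(k_0s^2+k_0I+n^{1/4}\Delta^2+h|\Delta|/\sqrt n\bigr).$$

Here $k_0s^2\le C(hM\Delta^2+hn^{1/4}\gamma^2)$. With (B4), each term in the bound on $|\operatorname{dr}k|$ has expected integral at most $C\ell$.

*Hypothesis (H3).* Since $|c|u\le Chn^{-1/4}\le Cp$, (B3) gives $|F|\le Cpu$ in the zone. Put $\omega=(h+\ell u^2\sqrt{\hat w})/n$. In the zone $|N|\le\ell u^2+Ck_0$, so

$$|D|\le C\omega/\sqrt{\hat w},\qquad\sqrt v\le C\omega,\qquad s\le C(\omega+|e|).$$

Consequently each of $n\sqrt w\,D^2$, $n|D|\sqrt v$, $nv$ and $k_0\omega$ is at most $Cn\omega^2/\sqrt{\hat w}$. Now

$$n^2\omega^2\sqrt{\hat w}\le2h^2\sqrt{\hat w}+2\ell^2n^{-3/4}\le C\ell,$$

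so $n\omega^2/\sqrt{\hat w}\le C\ell/(n\hat w)=Cpu$. By (B1), (B2) and $k_0\le n$,

$$|\operatorname{vol}N|+k_0s\le C(pu+n|e|),\qquad nU\le Cpu .$$

It remains to bound $k\sigma$ in the zone. If $|k|\le\ell u^2$, then $(k\sigma)^2\le\ell^2u^4I$. Otherwise $|N|\le2|k|$, so $|D|\le Ck_0/n$. By (A1) and the bound on the third moment, $|\sigma|\le C(M|D|+h/n+|e|)$. Hence in this case

$$|k\sigma|\le C\Bigl(\frac{Mh^2}{n\hat w}+k_0\omega+n|e|\Bigr)\le C(pu+n|e|).$$

So (H3) holds with $J=C(p^2+\ell^2u^2I)$.

*Summation.* Put $a_j=\sup_{T\le t\le2^jT}\mathbb E_T|N_{t\wedge\tau_*}|$. On the $j$th interval, calmness and (B2) give

$$U\le2\delta\sqrt v\le C\delta(h+|N|)/n.$$

By (A2), the expected integral of $|e|$ over that interval is at most $C\delta(h+a_j)$. The integral of $D^2$ is at most $h$. Lemma B.1, applied up to each $t\wedge\tau_*$, gives

$$a_j\le a_{j-1}+C\delta a_j+C\nu2^{j/4}.$$

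Choose $\delta$ so small that $(1-C\delta)^{-1}\le2^{1/8}$. Then $a_j\le C\nu2^{j/4}$. By Markov's inequality, the probability that $|N|$ reaches its barrier at $\tau_*$ is at most

$$\sum_{j\ge1}\frac{a_j}{\lambda\nu2^{(j-1)/3}}\le\frac C\lambda .$$

Choosing $\delta$ small, $\lambda$ large, and then $\varepsilon$ small completes the proof. ∎

*Proof of Theorem 4.* By (A5), it suffices to show that $V_\infty<\infty$ almost surely. By (2), $V_t\le1+t_0+\int_{t_0}^t(x_s-x_\infty)^2ds$. Proposition C.1 and Hardy's inequality therefore give $\int_{t_0}^\infty(V_t/t)^2dt<\infty$. Since $\int^\infty dt/(t\log t)=\infty$,

$$\liminf_{t\to\infty}\frac{V_t^2\log t}t=0 .$$

Suppose that $V_\infty=\infty$, and put $\check V_t=1+\int_{t_0}^tD_s^2ds$. Then $\check V_t/V_t\to1$, because $\int e^2dt<\infty$. For large $t$, the function $\check V_t^2\log t/t$ is positive and $C^1$, with lower limit zero. When it first reaches a new low level, its derivative is nonpositive, which implies $tD_t^2\le\check V_t/2$. So (D1) holds at arbitrarily late dates.

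For an integer $i$, let $E_i$ be the event that $V_\infty=\infty$ and all dates from $i$ on are regular. For $j\ge i$, let $T_j$ be the first regular date from $j$ on that satisfies (D1). On $E_i$, every $T_j$ is almost surely finite, and Lemma D.1 gives $\mathbb P(E_i\mid\mathcal F_{T_j})\le1/2$. By Lévy's zero–one law, these conditional probabilities tend to one on $E_i$. Hence $\mathbb P(E_i)=0$.

By Lemma A.2 and Proposition C.1, the events $E_i$ cover $\{V_\infty=\infty\}$ up to a null set. ∎

*Proof of Theorem 5.* Let $\mathbb P_0$ be the law of $Y$ under the same rule when the shape is identically zero. By (1), the density of $\mathbb P_g$ with respect to $\mathbb P_0$ up to date $t$ is

$$Z_t(g)=\exp\Bigl(\int_{t_0}^tG_s(g)\,dY^\circ_s-\tfrac12\|g\|_t^2\Bigr).$$

Taking $a=g(\bar x_t)$ in (2) gives $\|g\|_t^2\le CV_t$. So on $\mathcal W=\{V_\infty<\infty\}$, $Z_t(g)$ has a limit $Z_\infty(g)\in(0,\infty)$, almost surely under both $\mathbb P_0$ and $\mathbb P_g$.

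The Lebesgue decomposition along a filtration (Durrett, 2019, Theorem 4.3.5) states that, with $Z_\infty=\limsup_tZ_t$,

$$\mathbb P_g(E)=\int_EZ_\infty\,d\mathbb P_0+\mathbb P_g\bigl(E\cap\{Z_\infty=\infty\}\bigr).$$

By Theorem 4, $\mathbb P_g(\mathcal W)=1$ for $\mu$-almost every $g$. Each such $\mathbb P_g$ is therefore equivalent to the restriction of $\mathbb P_0$ to $\mathcal W$. This proves part 1.

It follows that the joint law of $(g,Y)$ is equivalent to the product of $\mu$ and that restriction. By Bayes' formula, $\mu_\infty$ almost surely has a strictly positive density with respect to $\mu$. This proves part 2.

The first sentence of part 3 was shown in Appendix A. For the rest, $\mathbb P(x_\infty=x^*\mid\mathcal F_\infty)$ equals $\mu_\infty(x^*=a)$ evaluated at $a=x_\infty$. By part 2, this is zero if $\mu(x^*=a)=0$ for every $a$, and it is less than one if $\mu(x^*=a)<1$ for every $a$. ∎
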